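# Confidence Collapse at Every Depth, and a Separation Law between Two- and Three-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a trained ReLU network gives all of its training samples the same confidence score. This phenomenon, called *confidence collapse*, lets an attacker decide membership from a single score. It was known to hold at every KKT point of margin maximization for binary two-layer networks, provided the $n$ inputs have coherence below $1/(3n)$. We prove collapse for networks of every depth and every number of classes, under a coherence bound that does not depend on the widths. We also show how much orthogonality is needed in binary classification: a) for two layers, the exact threshold is $1/(2n-3)$; b) for every depth $L\ge3$ and large $n$, the threshold lies between $2^{-2^{O(Ln^3)}}$ and $2^{-2^{n/500}}$. One extra layer therefore changes the threshold from inverse linear to doubly exponentially small. At depth three, our non-collapsed solutions are local optima, and gradient flow fails to collapse from an open set of initializations.

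## 1 Introduction

A membership inference attack asks whether a given sample was used to train a model (Shokri et al., 2017). One of the simplest attacks thresholds the model's confidence on the sample (Salem et al., 2019). Implicit bias gives a way to analyze this attack. Once gradient flow on a homogeneous network reaches small loss, it converges in direction to a Karush–Kuhn–Tucker (KKT) point of a max-margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020). If all training samples lie on the margin at that point, their common score identifies them.

For inputs $x_1,\dots,x_n\in\mathbb R^d$, put
$$p:=\max_{x_j\ne\pm x_i}|x_i^\top x_j|,\qquad q:=\min_i\|x_i\|^2,$$
and call $p/q$ the *coherence*. Anonymous (n.d., Theorem 1) proved that every KKT point of a binary two-layer ReLU network collapses when $n<\min\{d,q/(3p)\}$, and left multi-class problems open. That proof splits the hidden neurons by the sign of their outgoing weight, a step that is not available with more layers or more classes. In this work we remove both restrictions and show what the extension to deep networks must cost.

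### 1.1 Our Main Research Results

Our results have two parts: a) networks of every depth collapse on sufficiently incoherent data (Section 4); b) from three layers on, the required coherence is doubly exponentially small (Section 5).

**Threat model.** We use the model of Anonymous (n.d.). The attacker sees the confidence of one known member and of a target, and declares the target a member if its confidence lies in a chosen interval.

**Definition 1 (collapse threshold).** *Let $\mu_L(n)$ be the supremum of all $\mu$ with the following property. For every binary dataset of $n$ samples with $p\le\mu q$, in any dimension, every KKT point of every $L$-layer ReLU network exhibits confidence collapse.*

**Theorems 1–3 (informal).** *For $n\ge3$,*
$$\mu_1(n)=\mu_2(n)=\frac1{2n-3}.$$
*For every $L\ge3$ and all large $n$,*
$$2^{-2^{O(Ln^3)}}\le\mu_L(n)\le2^{-2^{n/500}}.$$
*With $K$ classes, coherence $2^{-2^{O(Ln^3+Kn)}}$ suffices for collapse.*

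### 1.2 Our Analytical Techniques

**Collapse.** A sample off the margin has zero multipliers, so it reaches the first layer only through its correlations with other samples. It is therefore enough to bound the norm of every KKT point. We reduce the widths to $n(n+1)$ and differentiate the norm along a curve of KKT points with varying data. The derivative is controlled by the variation of the input Gram matrix, which rules out divergence. Quantifier elimination makes the bound quantitative.

**Non-collapse.** Samples with alternating labels can fix the order in which the neurons of the last hidden layer switch. This imposes inequalities between ratios of weights on a union of connected components of a feasible set. We combine the inequalities so that they perform repeated squaring, and then minimize the norm on those components.

## 2 Related Works

**Equal margins and membership inference.** Vardi, Yehudai & Shamir (2022) showed that all samples lie on the margin for two-layer networks with biases, when the inputs have norm $\sqrt d$ and $n\le(d+1)/(3(\max_{i\ne j}|x_i^\top x_j|+1))$. Aubinais et al. (2023), Smorodinsky et al. (2024) and Anonymous (n.d.) use this phenomenon for membership inference. Smorodinsky et al. also show that fresh points get small scores. Their theorems concern two layers, and their evidence for deeper networks is experimental. Kou et al. (2023) prove asymptotically equal margins for gradient descent on two-layer networks, and Frei et al. (2023) analyze two-layer leaky ReLU networks. For linear models the phenomenon is called support vector proliferation (Hsu et al., 2021; Ardeshir et al., 2021). We know of no earlier theorem covering all KKT points of ReLU networks with three or more layers.

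**Stationary points of deep networks.** KKT points need not be locally optimal (Vardi, Shamir & Srebro, 2022), so comparison with a good network does not bound their norm. Our width reduction adapts the Carathéodory argument that Jacot et al. (2022) gave for minima of regularized losses. Studying escape to infinity along semialgebraic curves is a standard idea in the theory of asymptotic critical values (Kurdyka et al., 2000).

**Arithmetic in geometric configurations.** Forcing doubly exponential coordinates by repeated squaring is an idea of Goodman et al. (1989), related to Mnëv's universality theorem. Bertschinger et al. (2023) encode arithmetic in two-layer ReLU regression by forcing breaklines with carefully placed inputs and real labels. Our inputs are almost orthonormal and our labels are binary, so the arithmetic has to be encoded in the hidden representation.

## 3 Preliminaries

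**Notations and problem settings.** Let $\sigma(t)=\max\{t,0\}$ and
$$\Phi(x;\theta)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))\in\mathbb R^K,\qquad\theta=(W_1,\dots,W_L).$$
Norms and inner products of matrices are Frobenius. In binary classification, $K=1$ and $\mathcal Y_i=\{y_i\}\subset\{\pm1\}$. With $K\ge2$ classes, $\mathcal Y_i=\{e_{y_i}-e_c:c\ne y_i\}$. The *confidence* of sample $i$ is $\min_{a\in\mathcal Y_i}\langle a,\Phi(x_i)\rangle$.

**Margin maximization.** We consider
$$\min_\theta\tfrac12\|\theta\|^2\quad\text{s.t.}\quad\langle a,\Phi(x_i;\theta)\rangle\ge1\quad(i\in[n],\ a\in\mathcal Y_i).\tag{1}$$
A feasible $\theta$ is a *KKT point* if $\theta\in\sum_{i,a}\lambda_{ia}\,\partial_\theta\langle a,\Phi(x_i;\theta)\rangle$ for some $\lambda_{ia}\ge0$ that vanish on slack constraints. Here $\partial$ is the Clarke subdifferential. Since $\theta\ne0$, some sample has confidence exactly $1$.

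**Definition 2 (confidence collapse).** *A KKT point collapses if every training sample has confidence $1$.*

## 4 Networks of Every Depth Provably Leak Membership Privacy

### 4.1 Confidence Collapse on Deep Networks

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $n,L,K$, all input dimensions and all widths. Put $\mu_*=2^{-2^{C(Ln^3+Kn)}}$. If $p\le\mu_*q$, then every KKT point of (1) collapses. Moreover, $\|\Phi(x)\|\le1/2$ for every $x$ with $\max_i|x^\top x_i|\le\mu_*q$.*

The theorem needs no optimality assumption and no upper bound on the input norms. It allows repeated and antipodal inputs.

#### 4.1.1 Two settings where coherence of order 1/n suffices

**Theorem 2.** *Let $K=1$, $L\in\{1,2\}$ and $n\ge3$. If $(2n-3)p\le q$, then every KKT point collapses. For every $\mu>1/(2n-3)$, some dataset of $n$ unit vectors with $p\le\mu$ has a KKT point that does not collapse.*

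This replaces the condition $n<\min\{d,q/(3p)\}$ by the optimal one. It also shows that one and two layers have the same threshold. There is no conflict with the linear counterexample of Anonymous (n.d.), which uses a bias term and an antipodal pair with equal labels.

**Proposition 1.** *Let $K=1$ and $L\ge2$. Suppose that all hidden widths are at least $2$ and the inputs are distinct up to sign. Let $\theta$ be a KKT point whose normalized margin $\|\theta\|^{-L}$ is within a factor $\kappa\ge1$ of the optimum. If $\kappa2^{L/2+1}np\le q$, then $\theta$ collapses.*

#### 4.1.2 Proof sketch

Normalize $q=1$. At a KKT point all layers have the same squared norm $\rho$, and a sample off the margin has output at most $p\sqrt{2n}\,\rho^{L/2}$. This gives Proposition 1. Along a curve of KKT points we prove $L\dot\rho=-\langle M^\top M,\dot\Gamma\rangle$, where $\Gamma$ is the input Gram matrix and $\|M\|^2\le2\rho$. On a semialgebraic curve the entries of $\Gamma$ are eventually monotone, which keeps $\log\rho$ bounded above. Theorem 2 uses a separate inequality that holds neuron by neuron. Appendices A and B contain the complete proofs.

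### 4.2 Vulnerability to Membership Inference Attacks

**Corollary 1.** *Consider a binary KKT point satisfying the collapse hypothesis of Theorem 1, Theorem 2 or Proposition 1. Draw finitely many non-members independently from a distribution with a density. Given one member $x_0$, the test $|\Phi(x)|=|\Phi(x_0)|$ almost surely has precision and recall $1$.*

*Proof.* All members pass the test. The map $\Phi$ is linear on each of finitely many cones, so $\{|\Phi|=1\}$ lies in finitely many hyperplanes and has probability zero. ∎

This last step is the argument of Anonymous (n.d., Theorem 2).

## 5 Three-Layer Networks Can Avoid Collapse on Almost Orthonormal Data

**Theorem 3.** *For all sufficiently large $n$ and every $L\ge3$, there are $n$ unit vectors in $\mathbb R^n$ with binary labels and*
$$\max_{i\ne j}|x_i^\top x_j|\le2^{-2^{n/500}},$$
*and a KKT point of an $L$-layer network of width at most $n$, at which one sample has confidence $1$ and another has confidence at least $2$.*

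*For $L=3$, this point is a local minimizer of (1). Furthermore, from a nonempty open set of initializations, gradient flow on the exponential loss keeps all confidences positive and the ratio of the largest to the smallest above $3/2$ at all times.*

At this KKT point, an interval that accepts all members also accepts the nonempty open set $\{1<|\Phi|<2\}$. The attack then has a positive false-positive rate under every test distribution of full support.

**Proof sketch.** The neurons of layer $L-2$ are the vertices of a graph, and each sample activates only the two ends of one edge. Suppose an edge carries $k+2$ samples with alternating labels, and only $k$ neurons of layer $L-1$ switch along it. Then the $k$ switching points can never merge, so their order is fixed. This compares ratios of weights at the two ends. With $O(N)$ samples we force a ratio above $R=2^{2^{N-1}}$, and hence $\Phi(x_i+x_k)\le-R$ for two particular samples. A further sample with correlation about $2/R$ to these two lies off the margin. Appendix C contains the complete proof.

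## 6 Discussions and Conclusion

**Limitation.** For $L\ge3$ we locate $\log\log(1/\mu_L(n))$ only between $\Omega(n)$ and $O(Ln^3)$. We do not claim that Theorem 1 is tight for multi-class two-layer networks. Theorem 3 is a worst-case result. It does not describe typical initializations, and it gives no protection against other attacks.

Confidence collapse holds at every depth and for any number of classes. In binary classification, the coherence it requires is inverse linear for one and two layers, and doubly exponentially small from the third layer on.

## References

Anonymous. A separation law of membership privacy between one- and two-layer networks. Manuscript, n.d.

N. Ardeshir, C. Sanford, D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. *NeurIPS*, 2021.

E. Aubinais, E. Gassiat, P. Piantanida. Fundamental limits of membership inference attacks on machine learning models. arXiv:2310.13786, 2023.

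S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber. Training fully connected neural networks is ∃ℝ-complete. *NeurIPS*, 2023.

F. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

S. Frei, G. Vardi, P. Bartlett, N. Srebro, W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. *ICLR*, 2023.

J. Goodman, R. Pollack, B. Sturmfels. Coordinate representation of order types requires exponential storage. *STOC*, 1989.

D. Hsu, V. Muthukumar, J. Xu. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021.

A. Jacot, E. Golikov, C. Hongler, F. Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. *NeurIPS*, 2022.

Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.

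Y. Kou, Z. Chen, Q. Gu. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. *NeurIPS*, 2023.

K. Kurdyka, P. Orro, S. Simon. Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.*, 2000.

K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

A. Salem, Y. Zhang, M. Humbert, et al. ML-Leaks: model and data independent membership inference attacks and defenses on machine learning models. *NDSS*, 2019.

S. Scholtes. *Introduction to Piecewise Differentiable Equations*. Springer, 2012.

R. Shokri, M. Stronati, C. Song, V. Shmatikov. Membership inference attacks against machine learning models. *IEEE S&P*, 2017.

G. Smorodinsky, G. Vardi, I. Safran. Provable privacy attacks on trained shallow neural networks. arXiv:2410.07632, 2024.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

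G. Vardi, O. Shamir, N. Srebro. On margin maximization in linear and ReLU networks. *NeurIPS*, 2022.

G. Vardi, G. Yehudai, O. Shamir. Gradient methods provably converge to non-robust networks. *NeurIPS*, 2022.

## A Proofs of Theorem 1 and Proposition 1

We use three standard facts.

- **(F1)** The Clarke subdifferential of a continuous selection of finitely many $C^1$ functions lies in the convex hull of their gradients (Scholtes, 2012, Proposition 4.3.1).
- **(F2)** A semialgebraic map has a semialgebraic section over its image. A semialgebraic function on $[r_0,\infty)$ is eventually $C^1$, monotone and of constant sign (van den Dries, 1998, Chapters 3, 6 and 7).
- **(F3)** Consider an existential formula with one free variable and $k$ quantified variables, whose integer polynomials have degree at most $3$ and coefficient bit size at most $\tau$. It is equivalent to a quantifier-free formula with coefficient bit size $\tau2^{O(k)}$ (Basu et al., 2006, Theorem 14.16).

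Scaling the inputs by $c>0$ and $\theta$ by $c^{-1/L}$ preserves KKT points, so we assume $q=1$. We also assume $p\le1/(2n)$, which follows from the hypothesis of either statement. Put $H_0=[x_1,\dots,x_n]$, $Z_\ell=W_\ell H_{\ell-1}$ and $H_\ell=\sigma(Z_\ell)$.

**Lemma 1.** *At a KKT point there are matrices $\Delta_\ell$ with $W_\ell=\Delta_\ell H_{\ell-1}^\top$ and the following properties.*

- *Column $i$ of $\Delta_L$ is $\sum_a\lambda_{ia}a$.*
- *For $\ell<L$, the matrix $\Delta_\ell$ equals $W_{\ell+1}^\top\Delta_{\ell+1}$ at entries where $Z_\ell>0$, and is zero where $Z_\ell<0$.*
- *If sample $i$ has confidence above $1$, then column $i$ of every $\Delta_\ell$ is zero.*

*Proof.* Near $\theta$, the function $\langle a,\Phi(x_i;\cdot)\rangle$ is a continuous selection of polynomials. Each is obtained by replacing every ReLU by the identity or by zero, consistently with the nonzero preactivations at $\theta$. All of them have the same forward pass at $\theta$.

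By backpropagation, each has gradient $(\delta_\ell h_{\ell-1}^\top)_\ell$, where $h_{\ell-1}$ is column $i$ of $H_{\ell-1}$ and $\delta_L=a$. The vector $\delta_\ell$ equals $W_{\ell+1}^\top\delta_{\ell+1}$ at positive preactivations and is zero at negative ones. These conditions survive convex combinations. Apply (F1), multiply by $\lambda_{ia}$, and sum. ∎

Let the columns of $U$ be representatives of the inputs up to sign. Then $H_0=US^\top$, where each row of $S$ has one nonzero entry, equal to $\pm1$. The symmetric matrix $\Gamma=U^\top U$ satisfies
$$\Gamma_{kk}\ge1,\qquad|\Gamma_{kk'}|\le\frac1{2n}\quad(k\ne k').\tag{2}$$
Condition (2) implies $\Gamma\succeq I/2$. Put
$$G_0=S\Gamma S^\top,\qquad G_\ell=H_\ell^\top H_\ell\ \ (\ell\ge1),\qquad B_\ell=\Delta_\ell^\top\Delta_\ell.$$
Lemma 1 gives the following conditions.

- **(C1)** $Z_\ell=\Delta_\ell G_{\ell-1}$ for $\ell\le L$, and $H_\ell=\sigma(Z_\ell)$ for $1\le\ell<L$.
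- **(C2)** For $\ell<L$, $\Delta_\ell$ equals $H_\ell B_{\ell+1}$ where $Z_\ell>0$, and is zero where $Z_\ell<0$.
- **(C3)** $\Delta_Le_i=\sum_a\lambda_{ia}a$, and $\lambda_{ia}=0$ unless $\langle a,Z_Le_i\rangle=1$.

For fixed $S$ and labels, call any solution of (2) and (C1)–(C3) a *certificate*. In a certificate,
$$\langle B_\ell,G_{\ell-1}\rangle=\langle\Delta_\ell,Z_\ell\rangle=\langle H_\ell B_{\ell+1},H_\ell\rangle=\langle B_{\ell+1},G_\ell\rangle\qquad(\ell<L).$$
Call this common number $\rho$ the *value* of the certificate. At a KKT point, $\rho=\|W_\ell\|^2$ for every $\ell$. With $M=\Delta_1S$, we have
$$\rho=\langle M^\top M,\Gamma\rangle\ge\|M\|^2/2.\tag{3}$$

**Lemma 2.** *At a KKT point, $\|\Phi(x)\|\le\sqrt{2n}\,\rho^{L/2}\max_i|x^\top x_i|$ for all $x$. If sample $l$ has confidence above $1$, then $\|\Phi(x_l)\|\le\sqrt{2n}\,\rho^{L/2}p$.*

*Proof.* We have $W_1=MU^\top$ and $\|\Phi(x)\|\le\rho^{(L-1)/2}\|\sigma(W_1x)\|$. The first claim follows from (3).

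For the second, let column $k$ of $U$ represent $x_l$, and suppose $(Z_1)_{jl}>0$. A sample equal to $x_l$ has the same label by feasibility, so its column of $\Delta_1$ is zero. A sample equal to $-x_l$ has negative preactivation at neuron $j$. Hence $M_{jk}=0$, and $(Z_1)_{jl}\le p\sqrt n\,\|M_{j,\cdot}\|$. Summing squares gives $\|\sigma(W_1x_l)\|\le p\sqrt{2n\rho}$. ∎

**Lemma 3.** *Every certificate has value at most $2^{2^{O(Ln^3+Kn)}}$.*

*Proof.* **Step 1: reducing the widths.** Fix $\ell<L$. The pair $(G_\ell,B_\ell)$ lies in a space of dimension $n(n+1)$, and it is a sum with one term for each neuron $j$ of layer $\ell$. By Carathéodory's theorem for cones, it is also a combination of these terms with coefficients $m_j\ge0$, at most $n(n+1)$ of which are nonzero.

Multiply row $j$ of $\Delta_\ell$, $Z_\ell$ and $H_\ell$ by $\sqrt{m_j}$. The conditions on that row are positively homogeneous, and the other layers involve layer $\ell$ only through $(G_\ell,B_\ell)$. We thus obtain a certificate of the same value. After deleting or adding zero rows, we may assume that all hidden widths equal $n(n+1)$.

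**Step 2: a derivative identity.** Take a $C^1$ curve of certificates on which every entry of $Z_\ell$ and every $\lambda_{ia}$ has constant sign in $\{-,0,+\}$. Put
$$E_0=\tfrac12\langle B_1,\dot G_0\rangle,\qquad E_\ell=\langle\Delta_\ell,\dot Z_\ell\rangle\quad(1\le\ell\le L).$$
Zero entries of $Z_\ell$ have zero derivative. So (C2) gives, for $1\le\ell<L$,
$$E_\ell=\langle H_\ell B_{\ell+1},\dot H_\ell\rangle=\tfrac12\langle B_{\ell+1},\dot G_\ell\rangle.$$
Differentiating (C1) then gives, for $1\le\ell\le L$,
$$E_\ell=\tfrac12\langle\dot B_\ell,G_{\ell-1}\rangle+\langle B_\ell,\dot G_{\ell-1}\rangle=\tfrac12\dot\rho+E_{\ell-1}.$$
By (C3), $E_L=0$. Summing over $\ell$,
$$L\dot\rho=-\langle B_1,\dot G_0\rangle=-\langle M^\top M,\dot\Gamma\rangle.\tag{4}$$

**Step 3: boundedness.** The set of values is a semialgebraic subset of $[0,\infty)$. Suppose it is unbounded. By (F2) there is a curve as in Step 2, parametrized by $\rho=r\in[r_0,\infty)$ with $r_0>0$, on which every entry of $\Gamma$ is monotone. Put
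$$\omega(r)=\sum_{k\ne k'}|\dot\Gamma_{kk'}|+\sum_k\max\{-\dot\Gamma_{kk},0\}.$$
By (2), the off-diagonal entries are bounded and the diagonal entries are bounded below. Monotonicity therefore gives $\int_{r_0}^\infty\omega<\infty$.

By (3), the entries of $M^\top M$ are at most $2r$ in absolute value, and its diagonal is nonnegative. Hence (4) gives $L\le2r\,\omega(r)$. This contradicts integrability.

**Step 4: a quantitative bound.** The set of values is defined by an existential formula with $O(Ln^3+Kn)$ variables, degree at most $3$, and coefficient bit size $O(\log(2n))$. By (F3), it is described by univariate integer polynomials of bit size $b=2^{O(Ln^3+Kn)}$. Its supremum is finite, so it is a root of one of the nonzero polynomials in this description. By Cauchy's root bound, the supremum is at most $1+2^b$. ∎

**Proof of Theorem 1.** By Lemma 3, a large enough $C$ ensures $\sqrt{2n}\,\rho^{L/2}\mu_*\le1/2$. Lemma 2 then gives the bound on $\|\Phi(x)\|$. Every $a\in\mathcal Y_l$ has norm at most $\sqrt2$. So by Lemma 2, a sample with confidence above $1$ would have confidence at most $\sqrt2/2$, a contradiction. ∎

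**Proof of Proposition 1.** Since $\Gamma\succeq I/2$, some $w$ with $\|w\|^2\le2n$ satisfies $w^\top x_i=y_i$ for all $i$. Take first-layer rows $w$ and $-w$, middle layers $I_2$, and last layer $(1,-1)$. This network is feasible, and the product of its layer norms is at most $2^{L/2}\sqrt{2n}$. Rescale its layers to have equal norms and compare it with $\theta$. This gives $\rho^{L/2}\le\kappa2^{L/2}\sqrt{2n}$. By Lemma 2, a sample with confidence above $1$ would have confidence at most $\kappa2^{L/2+1}np\le1$. ∎

## B Proof of Theorem 2

**Sufficiency.** Let $L=2$ and $\Phi(x)=\sum_jv_j\sigma(w_j^\top x)$. By (F1),
$$w_j=v_j\sum_i\lambda_iy_is_{ij}x_i,\qquad s_{ij}\in[0,1],$$
where $s_{ij}=1$ if $w_j^\top x_i>0$, and $s_{ij}=0$ if $w_j^\top x_i<0$.

We make two normalizations, neither of which changes $w_j$. First, merge repeated samples by adding their multipliers and taking the weighted average of their $s_{ij}$. Second, suppose $x_{i'}=-x_i$, $y_{i'}=y_i$, and both $\lambda_is_{ij}$ and $\lambda_{i'}s_{i'j}$ are positive. Then $w_j^\top x_i=0$. Lower $s_{ij}$ and $s_{i'j}$ so that the two products fall by the same amount, until one vanishes. We may also set $s_{ij}=0$ whenever $\lambda_i=0$, because the rule for positive preactivations is not used below.

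For every $i$ with $\lambda_i>0$ and every $j$, we claim that
$$y_iv_j\sigma(w_j^\top x_i)\ge v_j^2\Big(q\lambda_is_{ij}-p\sum_{k\ne i}\lambda_ks_{kj}\Big).\tag{5}$$
If $s_{ij}=0$, then $w_j^\top x_i\le0$ and the left side is zero. Otherwise $w_j^\top x_i\ge0$, and the left side equals $v_j^2\sum_k\lambda_ks_{kj}y_iy_kx_i^\top x_k$. The term of an antipodal partner is nonnegative if its label differs from $y_i$, and zero by the normalization otherwise. This proves (5).

Put $t_i=\lambda_i\sum_jv_j^2s_{ij}$. Summing (5) over $j$ gives
$$1\ge qt_i-p\sum_{k\ne i}t_k\qquad\text{whenever }\lambda_i>0.\tag{6}$$
Suppose $y_l\Phi(x_l)>1$, so that $\lambda_l=t_l=0$. If $w_j^\top x_l>0$, then an antipodal partner $l'$ has $s_{l'j}=0$. Hence
$$1<y_l\Phi(x_l)\le p\sum_{k\ne l}t_k\le(n-1)p\,t_{\max}.\tag{7}$$
In particular $t_{\max}>0$. Apply (6) at a maximizing index and use $t_l=0$:
$$1\ge\big(q-(n-2)p\big)t_{\max}\ge(n-1)p\,t_{\max}.$$
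This contradicts (7).

For $L=1$, feasibility forces samples that agree up to sign to have the same $y_ix_i$. Merge them. Then (6) and (7) hold with $t_i=\lambda_i$, and the same contradiction follows.

**Sharpness.** We may assume $1/(2n-3)<\mu<1/(n-1)$. With $s=(1,\dots,1,-1)$, the matrix $(1+\mu)I-\mu ss^\top$ is positive definite with unit diagonal. Take it as the Gram matrix, and label every sample $+1$. The vector
$$w=\frac{\sum_{i<n}x_i}{1-(n-2)\mu}$$
satisfies $w^\top x_i=1$ for $i<n$, and $w^\top x_n=\frac{(n-1)\mu}{1-(n-2)\mu}>1$. It is a KKT point for $L=1$. For $L=2$, take one neuron with $v=\|w\|^{1/2}$ and $w_1=w/v$. The multipliers are $\lambda_n=0$ and $\lambda_i=v^{-2}/(1-(n-2)\mu)$ for $i<n$. ∎

## C Proof of Theorem 3

### C.1 Diagrams and their rigidity

Let $J$ be a set of $28$ neurons with signs $\varepsilon_j\in\{\pm1\}$, fourteen of each sign. Put
$$\psi(z)=\sum_{j\in J}\varepsilon_j\sigma(z_j),\qquad z\in\mathbb R^J.$$
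A *list* is a nonempty sequence $(j_1,\dots,j_k)$ of distinct neurons with $\varepsilon_{j_r}=(-1)^{r-1}$.

A *diagram* is a finite directed graph with the following data.

- Each vertex $a$ has a sign vector $s_a\in\{\pm1\}^J$.
- Each edge $(a,b)$ has a list that enumerates the coordinates where $s_a$ and $s_b$ differ.
- An edge whose list has length $k$ owns $k+2$ samples, numbered $0,\dots,k+1$. Sample number $r$ has label $(-1)^r$.
- Each vertex lies on a *lock*, meaning an edge whose list contains all of $J$.

For an edge $(a,b)$, define the linear forms
$$\varphi_0(z)=\sum_{j:\,s_{a,j}=1}\varepsilon_jz_j,\qquad\varphi_r(z)=\varphi_{r-1}(z)-\varepsilon_{j_r}s_{a,j_r}z_{j_r}.$$
Thus $\psi=\varphi_r$ on the orthant obtained from $s_a$ by flipping $j_1,\dots,j_r$.

A *configuration* assigns a vector $u_a\in\mathbb R^J$ to each vertex, and numbers $\alpha_i,\beta_i\ge0$ to each sample $i$ of each edge $(a,b)$, such that
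$$y_i\psi(z_i)>0,\qquad z_i:=\alpha_iu_a+\beta_iu_b.$$
It is *regular* if the following hold.

- **(R1)** Each $u_a$ has nonzero coordinates, with signs $s_a$.
- **(R2)** On each edge, $|u_{a,j_r}|/|u_{b,j_r}|$ strictly increases with $r$.
- **(R3)** On each edge, the position $\beta_i/(\alpha_i+\beta_i)$ strictly increases with the sample number.

**Lemma 4 (rigidity).** *Regular configurations form an open and closed subset of all configurations. On each edge $(a,b)$ of a regular configuration:*

*(a) $(-1)^r\varphi_r(u_a)>0$ for all $r$.*

*(b) Sample number $1$ has $\alpha,\beta>0$ and $\alpha|u_{a,j_1}|>|\psi(z)|$. Also, $z_j$ has sign $s_{a,j}$ for all $j\ne j_1$.*

*Proof.* Openness is clear. Consider a configuration that is a limit of regular ones. On an edge, put $f(\tau)=\psi((1-\tau)u_a+\tau u_b)$ for $\tau\in[0,1]$. Consecutive samples have opposite labels, so their positions cannot coincide. This gives (R3).

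The secant slopes of $f$ between consecutive samples alternate in sign. So $f$ has at least $k+1$ linear pieces, and at least $k$ distinct kinks in $(0,1)$. A coordinate off the list has weakly the same sign at both ends and creates no such kink. A listed coordinate creates at most one, and only if it is nonzero at both ends. Hence all listed coordinates are nonzero and their kinks are distinct. Their order is inherited from the approximating configurations, which gives (R2). The locks give (R1).

In a regular configuration, $f$ therefore has exactly $k+1$ pieces. Piece $r$ is given by $\varphi_r$, and its slope has sign $(-1)^{r+1}$. There is a zero between any two consecutive samples, and each closed piece contains at most one zero. So each piece has exactly one zero, in its interior. It follows that $\varphi_r(u_a)$ has sign $(-1)^r$ and $\varphi_r(u_b)$ has the opposite sign. This proves (a).

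Sample $1$ lies between the zeros of pieces $0$ and $1$. Hence $\alpha,\beta>0$, and no coordinate other than $j_1$ has switched. On these two pieces $\psi=\max\{\varphi_0,\varphi_1\}$, because $\varepsilon_{j_1}=1$. Therefore
$$0>\psi(z)\ge\varphi_1(z)>\alpha\varphi_1(u_a)=\alpha\big(\varphi_0(u_a)-|u_{a,j_1}|\big)>-\alpha|u_{a,j_1}|.\qquad∎$$

**Lemma 5 (realizing an edge).** *Let $u_a$ have signs $s_a$, and let $u_b$ have the same signs off the list. Put*
$$A_r=(-1)^r\varphi_r(u_a),\qquad B_r=(-1)^{r+1}\varphi_r(u_b).$$
*Suppose these numbers are positive and $A_r/B_r$ strictly increases. Then $u_b$ has signs $s_b$, (R2) holds, and the samples can be placed so that (R3) and $y_i\psi(z_i)>0$ hold.*

*Proof.* By the definition of $\varphi_r$,
$$A_{r-1}+A_r=|u_{a,j_r}|,\qquad B_{r-1}+B_r=-s_{a,j_r}u_{b,j_r}.\tag{8}$$
This gives the signs of $u_b$. It also shows that $t_r=|u_{a,j_r}|/|u_{b,j_r}|$ lies strictly between $A_{r-1}/B_{r-1}$ and $A_r/B_r$, which gives (R2). Place the samples at
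$$u_a,\quad u_a+t_1u_b,\quad\dots,\quad u_a+t_ku_b,\quad u_b.$$
The values of $\psi$ are $A_0$, then $(-1)^r(A_r-t_rB_r)$ for $1\le r\le k$, and finally $(-1)^{k+1}B_k$. These have the required signs. ∎

### C.2 A diagram that squares repeatedly

Name nine *working* neurons: $c_1,c_2,c_3,E,E'$ with $\varepsilon=+1$, and $g_1,g_2,g_3,F$ with $\varepsilon=-1$. The other neurons are *auxiliary*; nine have $\varepsilon=+1$ and ten have $\varepsilon=-1$. Let $D$ be one of the latter ten. Indices in $\{1,2,3\}$ are taken modulo $3$. Write
$$P_j(a)=|u_{a,c_j}|,\qquad r_j(a)=\log_2\frac{P_j(a)}{P_{j+1}(a)},$$
so that $r_1(a)+r_2(a)+r_3(a)=0$.

**Vertices.** A *hub* has sign $+$ on $c_2,c_3,E,E',F$ and sign $-$ elsewhere. A *variable $b$ of type $j$* has the hub signs flipped on $c_j,g_j,c_{j+1}$. Its value is $\xi(b)=r_j(b)$.

**Comparison edges.** Join a hub $a$ to a variable $b$ of type $j$. By (R2), the list $(c_j,g_j,c_{j+1})$ imposes $r_j(a)<\xi(b)$, and the reversed list imposes $r_j(a)>\xi(b)$.

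Now join a new hub to one variable of each type. Three edges of the first kind impose that the three values have positive sum. Three edges of the second kind impose a negative sum. Conversely, whenever the sum has the required sign, ratios $r_j(a)$ satisfying the three comparisons exist.

**The constraints.** Fix an even $N\ge2$. Take variables $b_{k,j}$ of type $j$ for $0\le k\le N$, a variable $b'$ of type $1$, a variable $b''$ of type $3$, and a hub $a_0$. Using comparison edges and further hubs, impose
$$r_1(a_0)<\xi(b_{0,1}),\qquad r_3(a_0)>\xi(b''),\qquad\xi(b')+\xi(b_{0,2})+\xi(b'')>0,\tag{9}$$
$$(-1)^{k+1}\big(\xi(b_{k+1,j})+\xi(b_{k,j+1})+\xi(b_{k,j+2})\big)>0\qquad(0\le k<N,\ j=1,2,3).\tag{10}$$

**Locks.** From each hub or variable $a$, draw a lock to a new vertex with signs $-s_a$. Each lock list starts with $E$. Three lists start with the longer prefixes in the table. The last column is the value of $\varphi_r(u_a)$ at the end of the prefix, valid under (R1).

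| Vertex | Prefix | Final value |
|---|---|---|
| $a_0$ | $E,D,c_1,F,E'$ | $\varphi_5=P_2+P_3-P_1+\lvert u_D\rvert$ |
| $b'$ | $E,D,c_2,F,E',g_1,c_3$ | $\varphi_7=P_1-P_2+\lvert u_D\rvert$ |
| $b_{0,3}$ | $E,D,c_3,F,E',g_3,c_2$ | $\varphi_7=P_1-P_3+\lvert u_D\rvert$ |

By Lemma 4(a), every regular configuration satisfies
$$P_1(a_0)>P_2(a_0)+P_3(a_0),\qquad\xi(b')<0,\qquad\xi(b_{0,3})>0.\tag{11}$$
There are $6N+7$ locks with $30$ samples each, and $9N+5$ comparison edges with $5$ samples each. The total is $225N+235$ samples.

**Lemma 6.** *The lock lists can be completed so that the diagram has a regular configuration.*

*Proof.* **Step 1: working coordinates.** Take $\xi(b_{k,j})=5(-3)^k$, $\xi(b')=-1$ and $\xi(b'')=-3$. Take
$$P(a_0)=(4,1,1),\qquad P(b')=(1,2,2),\qquad P(b_{0,3})=(1,32,32).$$
These choices satisfy (9) and (10). Choose the other triples $P(a)$ to give the stated values and to satisfy all comparisons.

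Let $\gamma>0$ be small. At each hub and variable, set
$$|u_{g_j}|=P_j+P_{j+1}-\gamma,\qquad|u_E|=2\gamma^2,\qquad|u_F|=2(P_1+P_2+P_3).$$
Choose $u_{E'}$ so that $\psi(u)=\gamma^2$. It is positive for small $\gamma$. The auxiliary coordinates will be negative, so they do not affect $\psi(u)$.

**Step 2: comparison edges.** Consider an edge $(a,b)$ with list $(c_j,g,c_l)$, and write $P=P(a)$, $Q=P(b)$. From (8) and $A_0=B_3=\gamma^2$,
$$A=(\gamma^2,\ P_j-\gamma^2,\ P_l-\gamma+\gamma^2,\ \gamma-\gamma^2),$$
$$B=(\gamma-\gamma^2,\ Q_j-\gamma+\gamma^2,\ Q_l-\gamma^2,\ \gamma^2).$$
As $\gamma\to0$, the ratios tend to $0<P_j/Q_j<P_l/Q_l<\infty$. So Lemma 5 applies for small $\gamma$.

**Step 3: prefixes.** On every lock, $A_0=A_1=\gamma^2$. At the three special vertices set $|u_D|=2\gamma^2$, so that $A_2=\gamma^2$. As $\gamma\to0$, the remaining $A_r$ along the three prefixes tend to
$$(4,8,2),\qquad(2,8,2,1,1),\qquad(32,98,32,1,31).$$
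Fix $\gamma$ so small that all these $A_r$ are positive and Steps 1 and 2 apply.

**Step 4: completing the lists.** At each hub or variable $a$, some working neuron $j^*$ with $\varepsilon_{j^*}=s_{a,j^*}=1$ lies outside the prefix. We take $c_2$ at $a_0$, $c_1$ at $b'$ and $b_{0,3}$, and $E'$ elsewhere.

Append the unused working neurons, with $j^*$ last. Precede each by one or two auxiliary neurons, so that the signs $\varepsilon$ alternate. Counting $D$, this uses at most eight auxiliary neurons of each sign. Then append the remaining auxiliary neurons alternately, which is possible because $J$ has equally many neurons of each sign.

By (8), the magnitude of an auxiliary coordinate can be chosen to give its $A_r$ any positive value. Just before an appended working neuron $j$, make this value $|u_{a,j}|/2$. Then $A_0,\dots,A_{28}$ are all positive.

**Step 5: the far end of a lock.** Let $O=\{r:s_{a,j_r}=1\}$. Given a positive vector $B=(B_0,\dots,B_{28})$, define $u_b$ by (8). Then $(-1)^{r+1}\varphi_r(u_b)=B_r$ holds for all $r$ as soon as it holds for $r=0$. That condition reads
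$$\Lambda(B):=B_0-\sum_{r\in O}\varepsilon_{j_r}(B_{r-1}+B_r)=0.$$
For $1\le t\le29$, let $A^{(t)}$ be $A$ with the entries of index at least $t$ replaced by zero. If $t\le28$ and $t\notin O$, then
$$\Lambda(A^{(t)})=A_0-\sum_{r\in O,\,r<t}\varepsilon_{j_r}|u_{a,j_r}|=\sum_{r\in O,\,r>t}\varepsilon_{j_r}|u_{a,j_r}|.$$
Position $2$ is auxiliary, and there this number equals $-A_1<0$. The position just before $j^*$ is also auxiliary, and there it equals $|u_{a,j^*}|>0$.

Hence there are $m_1,\dots,m_{29}>0$ such that $B=\sum_tm_tA^{(t)}$ satisfies $\Lambda(B)=0$. The ratio $B_r/A_r=\sum_{t>r}m_t$ is positive and strictly decreasing in $r$. So Lemma 5 applies. ∎

Our final diagram is the disjoint union of two copies of this one, with the coordinates $c_1$ and $c_2$ exchanged in the second copy. The exchange preserves $\psi$, so the final diagram has a regular configuration. It has $n_0=450N+470$ samples. Put $R=2^{2^{N-1}}$.

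**Lemma 7.** *There are two fixed samples $i_1,i_2$ such that every regular configuration with $\min_iy_i\psi(z_i)\ge1$ satisfies*
$$\psi(z_{i_1}+z_{i_2})\le-R-2.$$

*Proof.* Work first in one copy, before the exchange. Put $Y_{k,j}=(-1)^k\xi(b_{k,j})$ and $S_k=\sum_jY_{k,j}$. With $P=P(a_0)$, conditions (9) and (11) give
$$Y_{0,1}>\log_2\frac{P_1}{P_2}>0,\qquad Y_{0,2}>\log_2\frac{P_1}{P_3}>0,\qquad Y_{0,3}>0.$$
Since $P_1^2>(P_2+P_3)^2\ge4P_2P_3$, we have $S_0>2$. Condition (10) says that $Y_{k+1,j}>Y_{k,j+1}+Y_{k,j+2}$. So all $Y_{k,j}$ are positive, and $S_k>2^{k+1}$.

Let $a_j$ be the hub that imposes (10) for $k=N-1$ and index $j$. Since $N$ is even, its three edges are of the first kind. Therefore
$$r_j(a_j)=-r_{j+1}(a_j)-r_{j+2}(a_j)>Y_{N-1,j+1}+Y_{N-1,j+2}>S_{N-2}>2^{N-1}.$$
That is, $P_j(a_j)>R\,P_{j+1}(a_j)$.

The edge from $a_j$ to $b_{N-1,j+1}$ has list $(c_{j+1},g_{j+1},c_{j+2})$. By Lemma 4(b), its sample number $1$ has $\alpha P_{j+1}(a_j)>1$. Coordinate $c_j$ has the same sign at both ends of this edge, so this sample satisfies
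$$|z_{c_j}|\ge\alpha P_j(a_j)>R.$$

Let $i_1$ be this sample for $j=1$ in the first copy, and let $i_2$ be this sample for $j=2$ in the second copy. Write $z=z_{i_1}$ and $z'=z_{i_2}$. After the exchange, $z_{c_1}<-R$ and $z'_{c_1}>R$.

By Lemma 4(b), both vectors have the hub signs outside $\{c_1,c_2,c_3\}$. So they have opposite signs only at neurons with $\varepsilon_j=1$. Both samples have label $-1$, and hence
$$\psi(z+z')=\psi(z)+\psi(z')-\sum_{j:\,z_jz'_j<0}\varepsilon_j\min\{|z_j|,|z'_j|\}\le-2-R.\qquad∎$$

### C.3 From the diagram to a KKT point

Let $N$ be the largest even integer with $n_0<n$. Represent the $n_0$ samples by unit vectors $x_i\in\mathbb R^n$ with pairwise inner products $-\eta$. The number $0<\eta\le\min\{1/(2n_0),2/R\}$ is fixed in Step 4.

**Step 1: a gated network.** We use the following architecture.

- Layers $1,\dots,L-3$ have one neuron per sample. For sample $i$, only neuron $i$ is *open*.
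- Layer $L-2$ has one neuron per vertex. For a sample of edge $(a,b)$, only $a$ and $b$ are open.
- Layer $L-1$ consists of $J$, and all its neurons are open. We write $W_L=v^\top$.

Let $\tilde\Phi_i(\theta)$ be the output on $x_i$ when every neuron that is closed for $i$ outputs zero. Let $\alpha_i,\beta_i$ be the outputs of $a,b$ in this computation, and put $u_{a,j}=|v_j|(W_{L-1})_{ja}$. If $\varepsilon_jv_j\ge0$ for all $j$, then $\tilde\Phi_i(\theta)=\psi(z_i)$.

Let $\Omega$ be the set of $\theta$ such that $\varepsilon_jv_j>0$ for all $j$, $y_i\tilde\Phi_i(\theta)\ge1$ for all $i\le n_0$, and the induced configuration is regular.

The Gram matrix of the inputs is at least $I/2$. So a suitably scaled configuration from Lemma 6 is realized by some $\theta\in\Omega$ whose norm is bounded independently of $\eta$. For $L=3$, interpolate the $\alpha_i,\beta_i$ linearly. For $L>3$, use first-layer rows $x_i$, then identity matrices, and give $W_{L-2}$ the columns $\alpha_ie_a+\beta_ie_b$.

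By Lemma 4, $\Omega$ is relatively open in the gated feasible set $\{\theta:y_i\tilde\Phi_i(\theta)\ge1\text{ for all }i\le n_0\}$. It is also closed. Indeed, a limit point induces a configuration, which is regular by Lemma 4, and (R1) forces $v_j\ne0$. So the set $\mathcal M$ of minimum-norm points of $\Omega$ is nonempty and compact. Each $\theta^*\in\mathcal M$ is a local minimizer of the gated problem.

**Step 2: the gates are redundant at $\theta^*$.** Let $w$ be a row of $W_1$. Let $I$ be the set of samples for which this neuron is open and $w^\top x_i\ge0$. Then $w\in\operatorname{span}\{x_i:i\in I\}$. Otherwise, slightly shrinking the orthogonal component would lower the norm without changing the configuration. Write $w=\sum_{i\in I}m_ix_i$.

The neuron is strictly positive on some sample of $I$. This follows from Lemma 4(b) if $L=3$, and from feasibility if $L>3$. Hence
$$0<\sum_{i\in I}w^\top x_i=\big(1-\eta(|I|-1)\big)\sum_{i\in I}m_i.$$
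For $k\notin I$, it follows that
$$-2\eta n_0\|w\|\le w^\top x_k=-\eta\sum_{i\in I}m_i<0.\tag{12}$$

For $2\le\ell\le L-2$, the input of layer $\ell$ on sample $i$ is a positive multiple of $e_i$. If neuron $j$ is closed for $i$, or if $(W_\ell)_{ji}<0$, then setting this entry to zero preserves the configuration. By minimality, $W_\ell$ is entrywise nonnegative and vanishes at all closed pairs $(j,i)$. Together with (12), this shows that the true and gated forward passes agree on every $x_i$.

**Step 3: $\theta^*$ is a KKT point.** At a local minimizer with locally Lipschitz constraints, the Fritz John rule (Clarke, 1983, Theorem 6.1.1) gives
$$\lambda_0\theta^*=\sum_i\lambda_iy_i\zeta_i,\qquad\zeta_i\in\partial\tilde\Phi_i(\theta^*).$$
The multipliers are nonnegative, not all zero, and vanish on slack constraints. Euler's identity gives $\langle\zeta_i,\theta^*\rangle=L\tilde\Phi_i(\theta^*)$ (Lyu & Li, 2020, Theorem B.2). Thus $\lambda_0\|\theta^*\|^2=L\sum_{i\ge1}\lambda_i$, so $\lambda_0>0$.

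It remains to show that $\zeta_i\in\partial_\theta\Phi(x_i;\theta^*)$. Fix $i$. Subtract $\nu>0$ from $(W_\ell)_{ji}$ for every $2\le\ell\le L-2$ and every $j$ closed for $i$. The function $\tilde\Phi_i$ does not depend on these entries, so $\zeta_i$ is still a subgradient of it at the new point.

At that point all closed neurons have strictly negative preactivation, so $\Phi(x_i;\cdot)=\tilde\Phi_i$ nearby. Let $\nu\to0$ and use that the Clarke subdifferential has closed graph (Clarke, 1983, Proposition 2.1.5).

**Step 4: samples off the margin.** By (12),
$$\sigma\big(W_1(x_{i_1}+x_{i_2})\big)=\sigma(W_1x_{i_1})+\sigma(W_1x_{i_2})+O(\eta).$$
Layers $2,\dots,L-2$ act linearly on nonnegative vectors. Therefore
$$\Phi(x_{i_1}+x_{i_2};\theta^*)=\psi(z_{i_1}+z_{i_2})+O(\eta).$$
By the norm bound in Step 1, the implied constants do not depend on $\eta$ or on $\theta^*\in\mathcal M$. Fix $\eta$ so small that the last error is at most $2$. Lemma 7 then gives $\Phi(x_{i_1}+x_{i_2};\theta^*)\le-R$ for all $\theta^*\in\mathcal M$.

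Add $n-n_0$ samples with label $-1$, of the form
$$x=\frac2R(x_{i_1}+x_{i_2})+c\,e.$$
Here $e$ ranges over an orthonormal basis of $\operatorname{span}\{x_1,\dots,x_{n_0}\}^\perp$, and $c$ makes $x$ a unit vector. Step 2 gives $W_1e=0$, so every new sample has confidence at least $2$. With zero multipliers for the new samples, $\theta^*$ is a KKT point for all $n$ samples.

All pairwise inner products have absolute value at most $2/R\le2^{-2^{N-2}}$. For large $n$ we have $N-2\ge n/500$, and all widths are at most $n$. This proves the first part of Theorem 3.

### C.4 Local optimality and gradient flow at depth three

Let $L=3$. Let $\mathcal U$ be the open set of $\theta$ satisfying all of the following:

- $\varepsilon_jv_j>0$ for all $j$;
- on each of the first $n_0$ samples, all closed neurons have negative preactivation;
- the induced data form a regular configuration;
- the added samples have confidence above $3/2$.

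By (12) and Step 4, $\mathcal M\subset\mathcal U$. Every point of $\mathcal U$ that is feasible for (1) lies in $\Omega$. Hence each $\theta^*\in\mathcal M$ is a local minimizer of (1).

Choose a compact neighborhood $\mathcal N\subset\mathcal U$ of $\mathcal M$. The feasible points on its boundary form a compact subset of $\Omega\setminus\mathcal M$. They therefore have norm at least $\|\theta^*\|+\delta$ for some $\delta>0$. Define
$$\mathcal L(\theta)=\sum_ie^{-y_i\Phi(x_i;\theta)},\qquad\tilde\gamma(\theta)=\frac{\log(1/\mathcal L(\theta))}{\|\theta\|^3},\qquad\hat\theta=\frac{\theta}{(\min_iy_i\Phi(x_i;\theta))^{1/3}}.$$
When $\mathcal L(\theta)<1$, the point $\hat\theta$ is feasible and $\|\hat\theta\|^3\le1/\tilde\gamma(\theta)$. Moreover, $\tilde\gamma$ is nondecreasing along gradient flow once $\mathcal L<1$ (Lyu & Li, 2020, Theorem 4.1).

Consider the initializations with $\tilde\gamma(\theta)>(\|\theta^*\|+\delta)^{-3}$ and $\hat\theta\in\operatorname{int}\mathcal N$. They form an open set, which contains $s\theta^*$ for all large $s$. From any of them, $\hat\theta(t)$ is a continuous feasible path of norm below $\|\theta^*\|+\delta$. It cannot reach the boundary of $\mathcal N$, so it stays in $\mathcal U$. At $\hat\theta(t)$ the smallest confidence is $1$, and the added samples have confidence above $3/2$. Ratios of confidences are the same at $\theta(t)$ as at $\hat\theta(t)$. ∎
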